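# A short convergence proof for a conjugate gradient training algorithm based on a modified secant equation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Artificial neural networks; Descent conjugate gradient algorithm; Modified secant equation; Global convergence; Potential function

## Abstract

Livieris and Pintelas introduced a descent conjugate gradient algorithm for neural network training and analyzed it under a bounded level set, a Lipschitz continuous gradient and a strong Wolfe line search. In this work, we give a short, self-contained proof of their conclusion $\liminf\|g_k\|=0$ under these hypotheses. The customary analysis of blocks of iterations is replaced by a one-step inequality for a potential function. The algorithm contains a free vector, on which we place a mild condition. This condition holds for both choices used by its authors, and for every choice that obeys the estimate on which their proof rests. An example shows that the theorem is false if the vector is left unrestricted.

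## 1. Introduction

A feedforward neural network is trained by minimizing a nonnegative error function $E:\mathbb R^n\to\mathbb R$, usually the sum of the squared output errors over a training set. Conjugate gradient methods suit this task because they store only a few vectors. From an initial weight vector $w_0$ they compute

$$w_{k+1}=w_k+\eta_kd_k,\qquad k=0,1,\dots, \tag{1.1}$$

where $\eta_k>0$ is the learning rate. We write

$$E_k=E(w_k),\qquad g_k=\nabla E(w_k),\qquad s_k=w_{k+1}-w_k,\qquad y_k=g_{k+1}-g_k,$$

and $\|\cdot\|$ is the Euclidean norm. The classical search directions are $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$. The Hestenes–Stiefel (HS) method [5] takes $\beta_{k+1}=g_{k+1}^Ty_k/d_k^Ty_k$.

Powell [8] showed that the HS method can fail on nonconvex functions. Gilbert and Nocedal [3] obtained convergence, under a sufficient descent condition, by replacing negative values of $\beta_{k+1}$ with zero. Two later developments are relevant here. Wei et al. [9] corrected $y_k$ by means of function values. Zhang et al. [11] rescaled the gradient term of the direction so that sufficient descent holds automatically, and Zhang [10] applied this device to the HS method (see also the survey [7]). Livieris and Pintelas [6] combined these ideas in their algorithm MHS⁺-CG.

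The convergence proofs that we know for such methods on nonconvex functions follow the scheme of [3]; see, for instance, [1,2,4]. The shortest version known to us is that of Hager and Zhang [4, Theorem 3.2], which is the one adapted in [6]. Assuming that the gradients stay away from zero, it proceeds in four stages:

1. Zoutendijk's condition [12] shows that the changes in the normalized directions are square summable.
2. The distance travelled is bounded on blocks of consecutive iterations of a suitably chosen length.
3. The recursion for $\|d_k\|^2$ is expanded into a sum of products, which are estimated block by block.
4. The resulting growth bound contradicts Zoutendijk's condition.

In this paper, we replace all four stages by one observation. If the gradients stayed away from zero, then $\|d_k\|$ would tend to infinity, whereas for a suitable constant $C$ the quantity

$$V_k=\ln\|d_k\|-C\,\frac{w_k^Td_k}{\|d_k\|}$$

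would decrease by at least $1-o(1)$ per iteration. This is impossible when the weights are bounded. The underlying geometric idea, that slowly turning directions cannot sustain long steps in a bounded set, is due to Gilbert and Nocedal [3]. Our use of $\ln t\le t-1$ corresponds to the arithmetic–geometric mean inequality in [4]. We have not found the potential $V_k$ in the literature. We also avoid estimating the size of the secant correction, since its sign is enough for the choices used in practice.

One point in the statement of [6, Theorem 3.1] needs care. The secant correction involves a vector $u_k$, which is required there only to satisfy $s_k^Tu_k\ne0$. In that literal generality the theorem is false. Our proof covers $u_k=s_k$ and $u_k=y_k$, the two choices implemented in [6]. It also covers every choice for which the estimate in [6, Lemma 3.1], needed by the original proof, is valid.

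Section 2 recalls the algorithm and Section 3 contains the proof. Section 4 gives the counterexample for unrestricted $u_k$, and Section 5 concludes.

## 2. Modified Hestenes–Stiefel⁺ conjugate gradient training algorithm

Given a vector $u_k$ with $s_k^Tu_k\neq0$, the modified secant equation of [6] replaces $y_k$ by

$$z_k=y_k+\rho_k\frac{\max\{\theta_k,0\}}{s_k^Tu_k}\,u_k,\qquad \theta_k=2(E_k-E_{k+1})+(g_k+g_{k+1})^Ts_k, \tag{2.1}$$

where $\rho_k=1$ if $\|s_k\|\le1$ and $\rho_k=0$ otherwise. (The vector $z_k$ is denoted by $\tilde y_k^*$ in [6].) The next search direction is

$$d_{k+1}=-\left(1+\beta_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}\right)g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\max\left\{\frac{g_{k+1}^Tz_k}{d_k^Tz_k},\,0\right\}. \tag{2.2}$$

Together with $d_0=-g_0$, this gives

$$g_k^Td_k=-\|g_k\|^2\qquad\text{for all }k. \tag{2.3}$$

**Algorithm 1 (MHS⁺-CG [6]).**

*Step 1.* Choose $w_0$ and $0<\sigma_1<\sigma_2<1$. Put $k=0$.

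*Step 2.* If $g_k=0$, stop.

*Step 3.* Take $d_0=-g_0$ if $k=0$. Otherwise obtain $d_k$ from (2.1) and (2.2).

*Step 4.* Find $\eta_k>0$ such that $w_{k+1}=w_k+\eta_kd_k$ satisfies the strong Wolfe conditions. By (2.3), these read

$$E_k-E_{k+1}\ge\sigma_1\eta_k\|g_k\|^2, \tag{2.4}$$

$$|g_{k+1}^Td_k|\le\sigma_2\|g_k\|^2. \tag{2.5}$$

*Step 5.* Increase $k$ by one and return to Step 2.

**Remark.** We omit the error goal and the limit on the number of epochs, which only truncate the sequence. The square on $\|g_{k+1}\|$ in (2.2) is missing from [6, Eq. (2.6)]. This is a misprint: the square is needed for (2.3) and appears in the proofs of [6].

By (2.1), $d_k^T(z_k-y_k)=\rho_k\max\{\theta_k,0\}/\eta_k\ge0$. Hence (2.3) and (2.5) give

$$d_k^Tz_k\ \ge\ d_k^Ty_k\ \ge\ (1-\sigma_2)\|g_k\|^2>0. \tag{2.6}$$

In particular, $\beta_{k+1}$ is well defined.

## 3. Global convergence analysis

Throughout, $E$ is any nonnegative function that satisfies the two assumptions of [6].

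**Assumption 1.** There is a constant $B>0$ such that $\|w\|\le B$ on the level set $\mathcal L=\{w:E(w)\le E(w_0)\}$.

**Assumption 2.** On a neighborhood of $\mathcal L$, the function $E$ is differentiable and $\nabla E$ is Lipschitz continuous with constant $L>0$.

By (2.4), every iterate lies in $\mathcal L$. Therefore

$$\|s_k\|\le2B,\qquad \|y_k\|\le L\|s_k\|,\qquad \|g_k\|\le M:=\|g_0\|+2BL. \tag{3.1}$$

We call the vectors $u_k$ *admissible* if there is a constant $K>0$ such that

$$\frac{\|z_k\|}{d_k^Tz_k}\le K\,\frac{\|s_k\|}{d_k^Ty_k}\qquad\text{for all }k. \tag{3.2}$$

The first lemma verifies this for the choices of interest. Case (iii), with $K=2L$, is the estimate stated without proof in [6, Lemma 3.1].

**Lemma 3.1.** *Suppose that Assumptions 1 and 2 hold. The vectors $u_k$ are admissible in each of the following cases:*

*(i) $u_k=y_k$ for all $k$;*

*(ii) $u_k=s_k$ for all $k$ or, more generally, $|s_k^Tu_k|\ge\kappa\|s_k\|\|u_k\|$ for a fixed $\kappa\in(0,1]$;*

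*(iii) $\|z_k\|\le K\|s_k\|$ for a fixed $K$ and all $k$.*

**Proof.** In case (i), $z_k$ is a positive multiple of $y_k$. Thus $\|z_k\|/d_k^Tz_k=\|y_k\|/d_k^Ty_k$, and (3.2) holds with $K=L$.

In case (ii), the vector $c_k=z_k-y_k$ is parallel to $u_k$ and $d_k^Tc_k\ge0$, so $\kappa\|c_k\|\|d_k\|\le d_k^Tc_k$. Hence

$$\kappa\|z_k\|\,d_k^Ty_k\le\|y_k\|\,d_k^Ty_k+\kappa\|c_k\|\|d_k\|\|y_k\|\le\|y_k\|\,d_k^Tz_k,$$

and (3.2) holds with $K=L/\kappa$.

Case (iii) is immediate from (2.6). □

The second lemma is the core of the proof. It makes no reference to the error function or the line search.

**Lemma 3.2.** *Let $\{w_k\}$ be a bounded sequence with steps $s_k=w_{k+1}-w_k=\eta_kd_k$, where $\eta_k>0$ and $d_k\ne0$. Suppose that there are numbers $\beta_{k+1}$ and constants $C,D$ such that, for all $k$,*

$$0\le\beta_{k+1}\le C\|s_k\|\qquad\text{and}\qquad\|d_{k+1}-\beta_{k+1}d_k\|\le D. \tag{3.3}$$

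*Then $\|d_k\|$ does not tend to infinity.*

**Proof.** Assume that $\|d_k\|\to\infty$, and put

$$e_k=\frac{d_k}{\|d_k\|},\qquad V_k=\ln\|d_k\|-C\,w_k^Te_k .$$

Since $\{w_k\}$ is bounded, $V_k\to+\infty$.

Dividing the second inequality in (3.3) by $\|d_{k+1}\|$ gives $e_{k+1}-\delta_ke_k\to0$, where $\delta_k=\beta_{k+1}\|d_k\|/\|d_{k+1}\|\ge0$. As $e_k$ and $e_{k+1}$ are unit vectors, $\delta_k\to1$, and so $e_{k+1}-e_k\to0$. Because $s_k^Te_k=\|s_k\|$ and $\{w_k\}$ is bounded,

$$w_{k+1}^Te_{k+1}-w_k^Te_k=\|s_k\|+w_{k+1}^T(e_{k+1}-e_k)=\|s_k\|+o(1). \tag{3.4}$$

On the other hand, $\ln t\le t-1$ and (3.3) give

$$\ln\frac{\|d_{k+1}\|}{\|d_k\|}\le\frac{\|d_{k+1}\|}{\|d_k\|}-1\le\beta_{k+1}+\frac{D}{\|d_k\|}-1\le C\|s_k\|-1+o(1). \tag{3.5}$$

Subtracting $C$ times (3.4) from (3.5), we obtain $V_{k+1}-V_k\le-1+o(1)$. Thus $V_k\to-\infty$, a contradiction. □

The convergence theorem now follows by checking the hypotheses of Lemma 3.2.

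**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold and that the vectors $u_k$ are admissible, as they are when $u_k=s_k$ or $u_k=y_k$. Then Algorithm MHS⁺-CG either stops at a stationary point or generates a sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

**Proof.** Otherwise there is $\mu>0$ such that $\|g_k\|\ge\mu$ for all $k$. Then $d_k\neq0$ by (2.3), and $d_k^Ty_k\ge\gamma:=(1-\sigma_2)\mu^2$ by (2.6).

*Step I. The inequalities (3.3) hold.* By (2.2), (3.1) and (3.2),

$$0\le\beta_{k+1}\le\frac{M\|z_k\|}{d_k^Tz_k}\le C\|s_k\|,\qquad C:=\frac{MK}{\gamma}.$$

Using this with (2.2), (2.5) and (3.1), we get

$$\|d_{k+1}-\beta_{k+1}d_k\|\le\|g_{k+1}\|+\beta_{k+1}\frac{|g_{k+1}^Td_k|}{\|g_{k+1}\|}\le M+\frac{2BCM^2}{\mu}=:D .$$

*Step II. The norms $\|d_k\|$ tend to infinity.* The sequence $\{E_k\}$ is decreasing and nonnegative, so (2.4) gives $\sigma_1\mu^2\eta_k\le E_k-E_{k+1}\to0$. Hence $\eta_k\to0$. Since

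$$\gamma\le d_k^Ty_k\le L\eta_k\|d_k\|^2,$$

it follows that $\|d_k\|\to\infty$.

As $\{w_k\}$ is bounded, Steps I and II contradict Lemma 3.2. □

**Remark.** Lemma 3.2 remains true if its upper bound on $\beta_{k+1}$ is relaxed to $\tfrac12+C\|s_k\|$; the term $-1$ at the end of (3.5) becomes $-\tfrac12$. This relaxed bound follows, with $C=b/\lambda$, from Property (∗) of [3]. That property states that, while the gradient norms are bounded above and away from zero, there are $b>1$ and $\lambda>0$ such that $|\beta_{k+1}|\le b$ always and $|\beta_{k+1}|\le1/(2b)$ whenever $\|s_k\|\le\lambda$. The same lemma therefore replaces the block argument in the Gilbert–Nocedal theorem for nonnegative $\beta_{k+1}$.

## 4. A counterexample for an unrestricted secant vector

This section is not used in the proof of Theorem 3.1. It shows that admissibility cannot be weakened to $s_k^Tu_k\ne0$.

**Proposition 4.1.** *Let $\sigma_1\le1/2$ and $E(a,b)=e^a-a-1+b^2/2$. There are a starting point and vectors $u_k$ with $s_k^Tu_k\neq0$ such that Assumptions 1 and 2 hold, the exact line search satisfies (2.4) and (2.5), and Algorithm MHS⁺-CG with this line search has $\inf_k\|g_k\|>0$.*

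**Proof.** The function $E$ is smooth, nonnegative and convex. Its level sets are compact and its only stationary point is the origin, so Assumptions 1 and 2 hold for any starting point. Take $w_0=(a_0,b_0)$ with $a_0<0$ and $b_0\ne0$, so close to the origin that $\mathcal L$ has diameter at most $1$. Then $\rho_k=1$ for all $k$. Let $m>0$ be a lower bound for the eigenvalues of $\nabla^2E$ on the convex set $\mathcal L$.

The first component of $d_0=(1-e^{a_0},-b_0)$ is positive. Moreover $w_1\ne0$, since $w_1=0$ would force $\eta_0=1$ and $e^{a_0}-1=a_0$. We choose the vectors $u_k$ inductively so that every $d_k$ has a positive first component and

$$\|s_k\|\le2^{-k-1}\|w_1\|\qquad(k\ge1). \tag{4.1}$$

Suppose that this has been achieved up to index $k\ge0$. Then $\|w_{k+1}\|\ge\|w_1\|/2$, so $g_{k+1}\neq0$. The function $\varphi(t)=E(w_k+td_k)$ has $\varphi'''>0$. The trapezoidal rule therefore overestimates the integral of $\varphi'$, that is,

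$$\theta_k=\eta_k\big(\varphi'(0)+\varphi'(\eta_k)\big)-2\int_0^{\eta_k}\varphi'(t)\,dt>0 .$$

The exact line search gives $g_{k+1}^Td_k=0$, so (2.5) holds. The inequality $\theta_k>0$ then reads $E_k-E_{k+1}>\tfrac12\eta_k\|g_k\|^2$, which implies (2.4).

Now take $u_k=s_k+\tau g_{k+1}$ with $\tau>0$, so that $s_k^Tu_k=\|s_k\|^2\ne0$. The positive number $d_k^Tz_k$ does not depend on $\tau$, whereas

$$g_{k+1}^Tz_k=g_{k+1}^Ty_k+\tau\,\theta_k\frac{\|g_{k+1}\|^2}{\|s_k\|^2}.$$

Thus $\beta_{k+1}\to\infty$ as $\tau\to\infty$. For large $\tau$, the direction $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$ has a positive first component and an arbitrarily large norm. The next exact step satisfies

$$m\|s_{k+1}\|\|d_{k+1}\|\le d_{k+1}^Ty_{k+1}=\|g_{k+1}\|^2 ,$$

so (4.1) holds at index $k+1$ once $\tau$ is large enough. This completes the induction.

Finally, (4.1) gives $\|g_k\|\ge m\|w_k\|\ge m\|w_1\|/2>0$ for all $k\ge1$. □

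## 5. Conclusions

We have given a short proof that Algorithm MHS⁺-CG satisfies $\liminf\|g_k\|=0$ under a bounded level set, a Lipschitz continuous gradient, the strong Wolfe conditions and an admissible choice of the secant vector. Admissibility includes every case covered by the original argument and both implemented variants, and it cannot simply be dropped. The proof rests on the cancellation of $\|s_k\|$ between (3.4) and (3.5). It needs no summability of direction changes, no blocks of iterations and no growth rate for the search directions.
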